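\documentclass[11pt,reqno,a4paper]{amsart}

\usepackage{amsfonts, amsmath, amsthm, amssymb}
\usepackage[english]{babel}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Xb}{\overline{X}}
\newcommand{\mle}{\widehat{\theta}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}

\title[Uniform bias reduction is inadmissible]{Uniform bias reduction is inadmissible:\\ the admissible estimators after a sequential trial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\keywords{admissibility, bias reduction, conditional MLE, marginal MLE, group sequential trial, adaptive design, recurrence}

\begin{document}

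\begin{abstract}
After a group sequential trial with normal data and an efficacy boundary, the sample mean is admissible for squared error, whereas every estimator with uniformly smaller bias is inadmissible. So are the usual bias-adjusted, median unbiased and conditional estimators. We also determine all admissible estimators with bounded risk after an adaptive normal experiment in any dimension, and find that they come from a class of priors which does not depend on the design.
\end{abstract}

\maketitle

\section{Introduction}

How to estimate a normal mean at the end of a group sequential trial has been debated for decades, see for instance \cite{BIM18a, EF90, FDL04, K89, LH99, MKA14, R23a, W86}. The model is the following.

Independent observations $X_1,X_2,\ldots$ with law $N(\theta,\sigma^2)$, where $\sigma$ is known, are inspected at sample sizes $n_1<\cdots<n_L$, with $L\geq 2$. At each look the trial is stopped or continued on the basis of the available data, and possibly of an independent randomization. Write $N$ for the final sample size and $\Xb_n$ for the mean of the first $n$ observations. We assume that $\Prob_\theta[N=n_L]>0$ and that there is an efficacy boundary, that is, real numbers $c_1,\ldots,c_{L-1}$ such that
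\begin{equation}
N>n_k \quad\Longrightarrow\quad \Xb_{n_k}<c_k .\label{eq:Boundary}
\end{equation}
Additional reasons for stopping are unrestricted. This covers the one-sided and two-sided designs of Pocock \cite{P77} and of O'Brien and Fleming \cite{OF79}, with or without futility stopping.

The main competing estimators are these (see \cite{R23a,R23b}).

(a) The {\em marginal MLE} is the sample mean $\Xb_N$. We denote its bias by $\beta(\theta)=\E_\theta[\Xb_N]-\theta$.

(b) The {\em Emerson--Fleming estimator} $\E[\Xb_{n_1}\mid N,\Xb_N]$ is unbiased (\cite{EF90}). It has minimum variance among the unbiased estimators that do not depend on the design of future looks (\cite{LH99}).

(c) The {\em bias-adjusted MLE} of Whitehead \cite{W86} solves the equation $\theta+\beta(\theta)=\Xb_N$.

(d) The {\em stagewise median unbiased estimator} (\cite{K89}) is the value of $\theta$ under which the observed outcome is exceeded with probability $1/2$. Here a crossing of the efficacy boundary ranks above everything that can happen at later looks, and outcomes at the same look are ranked by their means.

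(e) The {\em conditional MLE} (\cite{FDL04}) is the value of $\theta$ for which the observed sample mean is the expectation of the law of $\Xb_N$ given the observed $N$. Replacing the expectation by a median gives the {\em conditional median unbiased estimator}.

Current guidance prefers unbiased or bias-reduced estimates when they are available (\cite{R23b}). Berckmoes, Ivanova and Molenberghs \cite{BIM18b} warned against this with a two-stage example in which the conditional MLE has infinite mean absolute error. Their example concerns one estimator and one design. It leaves open whether bias reduction is itself at fault, or whether a better correction would escape criticism. Comparisons between the estimators above have mostly been numerical (\cite{EF90,R23b}), and the known optimality results are restricted to estimators with a prescribed bias (\cite{LH99,TF22}).

We settle this question for the risk $R(\theta,\delta)=\E_\theta|\delta-\theta|^2$. Recall that $\delta$ is {\em inadmissible} if some estimator has no larger risk at any $\theta$ and smaller risk at some $\theta$.

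\begin{thm}\label{thm:Bias}
The sample mean $\Xb_N$ is admissible. Let $\delta$ be an estimator which is not almost surely equal to $\Xb_N$. Then $\delta$ is inadmissible in each of the following cases, where $C$ is any finite constant.
\begin{enumerate}
\item[(i)] For all sufficiently large $\theta$, $\;|\E_\theta[\delta-\theta]|\leq C\,|\E_\theta[\Xb_N-\theta]|$.
\item[(ii)] For all sufficiently large $\theta$, $\;|\E_\theta[\delta-\theta\mid N=n_1]|\leq C\,|\E_\theta[\Xb_N-\theta\mid N=n_1]|$.
\item[(iii)] With positive probability, $\delta=\Xb_N$.
\end{enumerate}
\end{thm}

\begin{thm}\label{thm:Standard}
No unbiased estimator is admissible, and all estimators in {\rm (b)--(e)} are inadmissible.
\end{thm}

In other words, the sample mean is the only admissible estimator that is nowhere more biased than the sample mean. By (iii), one also cannot admissibly correct only those trials that stop early, or only those that do not.

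Behind these theorems lies a description of the admissible estimators, which holds far beyond group sequential trials. Let $\theta\in\R^d$. An {\em adaptive design} has finitely many stages $k=1,\ldots,K$. At stage $k$ a positive semidefinite matrix $H_k$ is chosen from a finite set, as a measurable function of $Z_1,\ldots,Z_{k-1}$ and of a random element $U$ whose law is free of $\theta$. One then observes $Z_k$, whose law given $U,Z_1,\ldots,Z_{k-1}$ is $N(H_k\theta,H_k)$. The first matrix $H_1$ is deterministic and positive definite. Put
\[
A=\sum_{k=1}^K H_k,\qquad S=\sum_{k=1}^K Z_k,\qquad \mle=A^{-1}S ,
\]
so that $\mle$ is the marginal MLE. Stopping means taking all further $H_k$ equal to $0$. Group sequential trials, sample size re-estimation, and multi-arm trials with arm dropping or response-adaptive allocation have this form, provided that the sample size is bounded and all arms are sampled in the first stage.

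For a nonzero locally finite measure $\pi$ on $\R^d$, let $\delta_\pi$ be the posterior mean of $\theta$ under the possibly improper prior $\pi$, and let
\[
f_\pi(x)=\int e^{-|x-\theta|^2/2}\,\pi(d\theta).
\]
We call $\pi$ {\em regular} if $f_\pi$ is finite and $\log f_\pi$ is Lipschitz. We call it {\em recurrent} if, for every $\rho>0$,
\begin{equation}
\inf\Big\{\int|\nabla u|^2f_\pi\,dx \;:\; u \text{ Lipschitz with compact support},\ u\geq 1\text{ on }\Ball_\rho\Big\}=0,\label{eq:Recurrent}
\end{equation}
where $\Ball_\rho$ is the closed ball of radius $\rho$ around $0$. For regular $\pi$ on the line, (\ref{eq:Recurrent}) says that $\int_0^\infty dx/f_\pi=\int_{-\infty}^0dx/f_\pi=\infty$.

\begin{thm}\label{thm:Class}
After any adaptive design, an estimator is admissible and has bounded risk if and only if it is almost surely equal to $\delta_\pi$ for a regular and recurrent measure $\pi$.
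\end{thm}

The design appears in neither condition on $\pi$. That it drops out of the posterior is the classical stopping rule principle (\cite{BW88}). Theorem \ref{thm:Class} shows that it also drops out of admissibility, although it changes every risk function.

For $K=1$, Theorem \ref{thm:Class} is due to Brown \cite{B71}, who identified (\ref{eq:Recurrent}) with the recurrence of a diffusion. Sequential versions of the James--Stein estimator were given for particular stopping rules in \cite{GNS87,NS85}, but we know of no earlier characterization for adaptive designs. Brown's proof rests on the fact that the excess Bayes risk of $\delta_\pi$ is a Dirichlet integral, and this fails once the design is adaptive. Our substitute is Lemma \ref{lem:Regret}, which uses the evolution equation of the posterior mean known from filtering and from stochastic localization (\cite{El13}). Section \ref{sec:Bayes} adapts classical arguments of Stein \cite{S55}, Sacks \cite{Sa63} and Brown. The sufficiency proof in Section \ref{sec:Recurrence} combines the method of Blyth \cite{Bl51} with an inequality of the type introduced by Eaton \cite{Ea92}. The key step towards Theorem \ref{thm:Bias} is a one-sided version of Hardy's uncertainty principle (\cite{H33}), proved by his method.

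All results concern squared error and known variance. The proofs of inadmissibility do not exhibit the dominating estimator, which need not be the sample mean, and they do not measure its gain.

\section{Formal Bayes estimators}\label{sec:Bayes}

Throughout Sections \ref{sec:Bayes}--\ref{sec:Recurrence} an adaptive design is fixed. Choose $0<a\leq b$ with $aI\preceq H_1\preceq A\preceq bI$, and let $\mathcal{A}$ be the finite set of values that $A$ takes with positive probability. The letters $C$ and $\gamma$ denote positive finite constants that may change from line to line.

An estimator is a measurable function of $(U,Z_1,\ldots,Z_K)$. The laws of these data are mutually equivalent, with
\begin{equation}
\frac{d\Prob_\theta}{d\Prob_0}=\exp\big(\theta'S-\tfrac12\theta'A\theta\big).\label{eq:Likelihood}
\end{equation}
In particular $(A,\mle)$ is sufficient. By the Rao--Blackwell theorem it is therefore irrelevant for admissibility whether all of $U$ is observed. This allows us to include in $U$ the within-group residuals of the original observations.

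On the event that $(H_1,\ldots,H_K)$ equals a given sequence with sum $B$, the law of the data coincides with their law under the non-adaptive design that uses this sequence. Under that design $\mle\sim N(\theta,B^{-1})$. Summing over the finitely many sequences gives
\begin{equation}
\Prob_\theta[\mle\in dx]\leq Ce^{-a|x-\theta|^2/2}\,dx\qquad\text{for all }\theta.\label{eq:Density}
\end{equation}

For a measure $\pi$, a positive definite matrix $B$ and $x\in\R^d$, put
\[
F_\pi(B,x)=\int e^{-\frac12(\theta-x)'B(\theta-x)}\,\pi(d\theta),\qquad
\pi_{B,x}(d\theta)=\frac{e^{-\frac12(\theta-x)'B(\theta-x)}}{F_\pi(B,x)}\,\pi(d\theta).
\]
Let $D_\pi(B)$ be the interior of the convex set on which $F_\pi(B,\cdot)$ is finite. On $D_\pi(B)$ the mean $m_\pi(B,x)$ of $\pi_{B,x}$ exists and is real analytic in $x$, and
\begin{equation}
\nabla_x\log F_\pi(B,x)=B\big(m_\pi(B,x)-x\big).\label{eq:Gradient}
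\end{equation}
We also use the convex function
\begin{equation}
\Lambda_\pi(B,x)=\log\int e^{x'B\theta-\frac12\theta'B\theta}\,\pi(d\theta),\qquad \nabla_x\Lambda_\pi(B,x)=B\,m_\pi(B,x).\label{eq:Lambda}
\end{equation}
By (\ref{eq:Likelihood}), the posterior is $\pi_{A,\mle}$. The formal Bayes estimator $\delta_\pi=m_\pi(A,\mle)$ is defined whenever $\mle\in D_\pi(A)$ almost surely. Lebesgue measure gives $\delta_\pi=\mle$. For a finite measure $\nu$ with compact support and any estimator $\delta$, we have the usual decomposition
\begin{equation}
\int R(\theta,\delta)\,\nu(d\theta)=\int R(\theta,\delta_\nu)\,\nu(d\theta)+\int\E_\theta|\delta-\delta_\nu|^2\,\nu(d\theta).\label{eq:Pythagoras}
\end{equation}

The first lemma is Stein's necessary condition for admissibility. We include the short proof.

\begin{lem}\label{lem:Stein}
Let $\delta$ be admissible, let $R(\theta_0,\delta)<\infty$, and let $\varepsilon>0$. There is a finitely supported measure $\nu$ with $\nu(\{\theta_0\})=1$ and $\int\E_\theta|\delta-\delta_\nu|^2\,\nu(d\theta)\leq\varepsilon$.
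\end{lem}

\begin{proof}
For each $\theta$ with $R(\theta,\delta)<\infty$, define on $L^2(\Prob_{\theta_0};\R^d)$ the functional
\[
G_\theta(\eta)=R(\theta,\eta)-R(\theta,\delta)+\varepsilon 1_{\{\theta=\theta_0\}} .
\]
It is convex, and lower semicontinuous by Fatou's lemma. Hence the sets $\{G_\theta\leq t\}$, $t>0$, are weakly closed, and they are weakly compact for $\theta=\theta_0$. Their intersection over all $\theta$ and $t$ is empty because $\delta$ is admissible. So there are a finite set $T\ni\theta_0$ and $t>0$ with $\max_{\theta\in T}G_\theta(\eta)>t$ for all $\eta$.

The nonempty convex set of all $y\in\R^T$ that lie above some vector $(G_\theta(\eta))_{\theta\in T}$ is thus disjoint from the orthant $\{y:y_\theta\leq t\text{ for all }\theta\}$. Separating them gives a probability vector $\lambda$ with $\sum_T\lambda_\theta G_\theta(\eta)\geq t$ for every $\eta$ with finite risk on $T$. The choice $\eta=\delta$ shows that $\lambda_{\theta_0}>0$. Take $\nu=\lambda/\lambda_{\theta_0}$ and $\eta=\delta_\nu$, and apply (\ref{eq:Pythagoras}).
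\end{proof}

\begin{pro}\label{pro:Complete}
Every admissible estimator is almost surely equal to some $\delta_\pi$. If $\delta_\pi=\delta_{\pi^*}$ with positive probability, then $\pi^*$ is a multiple of $\pi$.
\end{pro}

\begin{proof}
An admissible $\delta$ has finite risk at some point, since otherwise a constant dominates it. Lemma \ref{lem:Stein} with $\varepsilon=2^{-j}$ yields finitely supported measures $\nu_j$ with $\delta_{\nu_j}\to\delta$ almost surely.

Fix $B\in\mathcal{A}$, and let $E_B$ be the set of $x$ for which $m_{\nu_j}(B,x)$ converges. Almost surely $\mle\in E_A$. By (\ref{eq:Density}), $E_B$ has positive Lebesgue measure, so the interior $O_B$ of $\conv E_B$ is nonempty. The boundary of a convex set is a null set, whence $\mle\in O_A$ almost surely.

Write $\Lambda_j=\Lambda_{\nu_j}(B,\cdot)$ and fix $x_1\in E_B$. We have
\[
\nabla\Lambda_j(x_1)'(x-x_1)\leq\Lambda_j(x)-\Lambda_j(x_1)\leq\nabla\Lambda_j(x)'(x-x_1).
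\]
The middle term is therefore bounded below in $j$ for every $x$, and bounded above for $x\in E_B$. By convexity it is bounded for every $x\in O_B$. Fix $z\in O_B$ and put $\mu_j=(\nu_j)_{B,z}$. Then
\[
\int e^{(x-z)'B\theta}\,\mu_j(d\theta)=e^{\Lambda_j(x)-\Lambda_j(z)}
\]
is bounded in $j$ for each $x\in O_B$. As $O_B$ is open, $(\mu_j)$ is tight, and for each $x\in O_B$ the function $(1+|\theta|)e^{(x-z)'B\theta}$ is uniformly integrable under $(\mu_j)$. Along a subsequence, which we choose for all $B\in\mathcal{A}$ at once, $\mu_j$ converges weakly to a probability measure $\mu$. The measure $\pi^B(d\theta)=e^{\frac12(\theta-z)'B(\theta-z)}\mu(d\theta)$ then satisfies $O_B\subset D_{\pi^B}(B)$ and $m_{\nu_j}(B,x)\to m_{\pi^B}(B,x)$ on $O_B$.

Each $\pi^B$ is a nonzero vague limit of positive multiples of the same sequence $(\nu_j)$. Testing against a nonnegative continuous function with compact support that has positive integral under every $\pi^B$, we see that the ratios of these multiples converge in $(0,\infty)$. So all $\pi^B$ are multiples of one measure $\pi$, and $\delta=\delta_\pi$ almost surely.

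For the second claim, (\ref{eq:Density}) provides $B\in\mathcal{A}$ such that $m_\pi(B,\cdot)$ and $m_{\pi^*}(B,\cdot)$ agree on a subset of positive measure of the open convex set $D_\pi(B)\cap D_{\pi^*}(B)$. By analyticity they agree on this whole set, so the functions (\ref{eq:Lambda}) differ there by a constant. A Laplace transform on an open set determines the measure.
\end{proof}

\section{Bounded risk}

We now show that the priors leading to bounded risk are the same for all designs.

\begin{lem}\label{lem:Regular}
Suppose that, for one positive definite $B_0$, the function $F_\pi(B_0,\cdot)$ is finite and $m_\pi(B_0,x)-x$ is bounded on $\R^d$. Then $\pi$ is regular. Moreover, for any $0<a_0\leq b_0$ there are $C$ and $\gamma$ such that
\begin{equation}
C^{-1}f_\pi(x)\leq F_\pi(B,x)\leq Cf_\pi(x),\qquad \pi_{B,x}\{|\theta-x|\geq t\}\leq Ce^{-\gamma t^2}\label{eq:Regular}
\end{equation}
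for all $x\in\R^d$, $t\geq0$ and $a_0I\preceq B\preceq b_0I$. Every regular $\pi$ satisfies the hypothesis, with $B_0=I$.
\end{lem}

\begin{proof}
The last sentence follows from (\ref{eq:Gradient}). For the rest we may assume $a_0\leq1\leq b_0$. By (\ref{eq:Gradient}), $\log F_\pi(B_0,\cdot)$ has a Lipschitz constant $\ell$. Hence, for all $x$ and $v$,
\[
\int e^{v'B_0(\theta-x)}\,\pi_{B_0,x}(d\theta)=e^{\frac12v'B_0v}\,\frac{F_\pi(B_0,x+v)}{F_\pi(B_0,x)}\leq e^{\frac12v'B_0v+\ell|v|}.
\]
So there is $r$ with $\pi_{B_0,x}(x+\Ball_r)\geq1/2$ for all $x$. With $M(x)=\pi(x+\Ball_r)$, this gives $\frac12F_\pi(B_0,x)\leq M(x)\leq CF_\pi(B_0,x)$, and thus $M(y)\leq Ce^{\ell|x-y|}M(x)$. Averaging over balls of radius $r$, we obtain
\[
\int_{|\theta-x|\geq t}e^{-a_0|\theta-x|^2/2}\,\pi(d\theta)\leq C\int_{|y-x|\geq t-r}e^{-a_0(|y-x|-r)_+^2/2}M(y)\,dy\leq Ce^{-\gamma t^2}M(x).
\]
Also $F_\pi(B,x)\geq e^{-b_0r^2/2}M(x)$. All the functions $F_\pi(B,\cdot)$, including $f_\pi$, are therefore comparable with $M$, and (\ref{eq:Regular}) follows. In particular $\nabla\log f_\pi(x)=m_\pi(I,x)-x$ is bounded.
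\end{proof}

Bounded risk only controls $m_\pi(B,x)$ at pairs $(B,x)$ which the design is likely to produce. The next lemma passes from these to other pairs.

\begin{lem}\label{lem:Transfer}
Let $r,\alpha>0$, $aI\preceq B\preceq bI$ and $B+\alpha I\preceq B^*\preceq(b+1)I$. Let $y\in\R^d$ be such that
\[
E=\{x\in D_\pi(B):|x-y|\leq r,\ |m_\pi(B,x)-y|\leq r\}
\]
has Lebesgue measure at least $\alpha$. Then $F_\pi(B^*,\cdot)$ is finite everywhere, and $|m_\pi(B^*,y)-y|$ is bounded by a constant depending only on $a,b,d,r,\alpha$.
\end{lem}

\begin{proof}
Finiteness is clear, since $D_\pi(B)$ is nonempty and $B^*-B$ is positive definite. After a translation, $y=0$. The gradient of $\Lambda=\Lambda_\pi(B,\cdot)$ has norm at most $br$ on $E$. Fix $x_1\in E$. By convexity, $\Lambda\leq\Lambda(x_1)+2br^2$ on $E$, hence on $\conv E$, and $\Lambda\geq\Lambda(x_1)-2br^2$ on $\Ball_r$.

The convex set $\conv E\subset\Ball_r$ has volume at least $\alpha$, so it contains a ball $z+\Ball_\varepsilon$ whose radius depends only on $d,r,\alpha$. For $|v|\leq\varepsilon$,
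\[
\int e^{v'B\theta}\,\pi_{B,z}(d\theta)=e^{\Lambda(z+v)-\Lambda(z)}\leq e^{4br^2},
\]
and consequently $\int|\theta|\,\pi_{B,z}(d\theta)\leq C_1$, with $C_1$ depending only on the stated parameters.

Now $\pi_{B^*,0}$ is proportional to $w\,\pi_{B,z}$, where $w(\theta)=\exp(-\frac12\theta'(B^*-B)\theta-z'B\theta)$. We have $w\leq\exp(b^2r^2/2\alpha)$ everywhere, and $w\geq\exp(-2(b+1)C_1^2-2brC_1)$ on $\Ball_{2C_1}$. This ball has $\pi_{B,z}$-mass at least $1/2$. The bound on the mean of $\pi_{B^*,0}$ follows.
\end{proof}

\begin{pro}\label{pro:Bounded}
The estimator $\delta_\pi$ is defined and has bounded risk if and only if $\pi$ is regular.
\end{pro}

\begin{proof}
If $\pi$ is regular, then $\delta_\pi-\mle$ is bounded by (\ref{eq:Regular}), and $\mle$ has bounded risk by (\ref{eq:Density}).

Conversely, let $\delta_\pi$ have bounded risk. By Markov's inequality there is $r$ such that, for every $y$,
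\[
\Prob_y\big[\,|\mle-y|\leq r,\ |\delta_\pi-y|\leq r\,\big]\geq1/2 .
\]
For some $B\in\mathcal{A}$, which may depend on $y$, the set $E$ of Lemma \ref{lem:Transfer} thus satisfies $\Prob_y[\mle\in E]\geq1/(2|\mathcal{A}|)$. By (\ref{eq:Density}), its Lebesgue measure is at least some $\alpha\in(0,1]$ that does not depend on $y$. Hence $m_\pi((b+1)I,y)-y$ is bounded in $y$, and Lemma \ref{lem:Regular} applies.
\end{proof}

\section{Recurrence}\label{sec:Recurrence}

Let $\mle_1=H_1^{-1}Z_1$ be the MLE after the first stage. The following lemma says that no adaptive continuation can remove more than a fixed fraction of the first-stage disagreement between a true prior $\nu$ and a regular prior $\pi$.

\begin{lem}\label{lem:Regret}
Let $\pi$ be regular. There is a constant $C$ such that, for every finitely supported $\nu$,
\[
\int\E_\theta\big|m_\nu(H_1,\mle_1)-m_\pi(H_1,\mle_1)\big|^2\,\nu(d\theta)\leq C\int\E_\theta|\delta_\nu-\delta_\pi|^2\,\nu(d\theta).
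\]
\end{lem}

\begin{proof}
We may assume that $\nu$ is a probability measure. Let $\Theta\sim\nu$, the element $U$ and a $d$-dimensional Brownian motion $W$ be independent. We run the design in continuous time. Starting from $A_0=0$ and $S_0=0$, put
\[
dA_t=H(t)\,dt,\qquad dS_t=H(t)\Theta\,dt+H(t)^{1/2}\,dW_t,
\]
where $H(t)=H_k$ for $k-1<t\leq k$, and $H_k$ is computed from $U$ and the increments $Z_j=S_j-S_{j-1}$, $j<k$. Let $\mathcal{G}_t$ be generated by $U$ and $(S_s)_{s\leq t}$. For $t\in[1,K]$ and $\mu\in\{\nu,\pi\}$, let $m_\mu(t)$ and $\Sigma_\mu(t)$ be the mean and covariance matrix of $\mu_{A_t,A_t^{-1}S_t}$.

The likelihood at time $t$ has the form (\ref{eq:Likelihood}), so $m_\nu(t)=\E[\Theta\mid\mathcal{G}_t]$. The innovation process $M$, defined by $M_1=0$ and $dM_t=dS_t-H(t)m_\nu(t)\,dt$, is therefore a continuous $\mathcal{G}_t$-martingale with quadratic covariation $H(t)\,dt$.

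For fixed $B$ and $H$, the function $\Psi(t,s)=\int\exp(\theta's-\frac12\theta'(B+tH)\theta)\,\mu(d\theta)$ solves $\partial_t\Psi+\frac12\tr(H\nabla^2)\Psi=0$. Hence $m=\nabla\log\Psi$ and $\Sigma=\nabla^2\log\Psi$ satisfy $\partial_tm+\frac12\tr(H\nabla^2)m=-\Sigma Hm$. It\^o's formula on each interval $[k-1,k]$ gives
\[
dm_\mu=\Sigma_\mu\,(dS-Hm_\mu\,dt).
\]
Subtracting these two equations, we find for $\Delta=m_\nu-m_\pi$ that
\begin{equation}
d\Delta=(\Sigma_\nu-\Sigma_\pi)\,dM-\Sigma_\pi H\Delta\,dt .\label{eq:Delta}
\end{equation}
The drift involves only the covariance under $\pi$. By (\ref{eq:Regular}), $\|\Sigma_\pi\|\leq\kappa$ for a constant $\kappa$ that does not depend on $\nu$.

Let $V_t=\exp(2\kappa\tr(A_t-A_1))$. By (\ref{eq:Delta}), the drift of $V|\Delta|^2$ is at least
\[
V\big(2\kappa\,\tr(H)\,|\Delta|^2-2\Delta'\Sigma_\pi H\Delta\big)\geq0 .
\]
Its local martingale part is a martingale, because $V$, $H$, $\Sigma_\nu$ and $\Sigma_\pi$ are bounded, and $|\Delta_t|$ is bounded by a multiple of $1+|S_t|$. We conclude that
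\[
\E|\Delta_1|^2\leq\E\big[V_K|\Delta_K|^2\big]\leq e^{2\kappa db}\,\E|\Delta_K|^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Class}]
{\em Necessity.} Let $\delta$ be admissible with bounded risk. By Propositions \ref{pro:Complete} and \ref{pro:Bounded}, $\delta=\delta_\pi$ with $\pi$ regular. Given $\varepsilon>0$, take $\nu$ from Lemma \ref{lem:Stein} with $\theta_0=0$, and put $h=F_\nu(H_1,\cdot)/F_\pi(H_1,\cdot)$. By (\ref{eq:Gradient}),
\[
m_\nu(H_1,x)-m_\pi(H_1,x)=H_1^{-1}\nabla\log h(x).
\]
The $\nu$-mixture of the densities of $\mle_1$ is a fixed multiple of $F_\nu(H_1,\cdot)=hF_\pi(H_1,\cdot)$. Lemma \ref{lem:Regret} and (\ref{eq:Regular}) thus give
\[
\int|\nabla\sqrt h|^2f_\pi\,dx=\frac14\int|\nabla\log h|^2\,h\,f_\pi\,dx\leq C\varepsilon ,
\]
with $C$ independent of $\varepsilon$.

Since $\nu(\{0\})=1$, we have $\sqrt h\geq\gamma_\rho$ on $\Ball_\rho$, with $\gamma_\rho>0$ independent of $\varepsilon$. Moreover $h$ tends to $0$ at infinity, because its numerator has Gaussian decay and its denominator decays at most exponentially. So $u=(2\sqrt h/\gamma_\rho-1)_+$ is a competitor in (\ref{eq:Recurrent}), with integral at most $4C\varepsilon/\gamma_\rho^2$. Hence $\pi$ is recurrent.

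{\em Sufficiency.} Let $\pi$ be regular and recurrent. By Proposition \ref{pro:Bounded}, $\delta_\pi$ has bounded risk. Choose $\rho$ with $\pi(\Ball_\rho)>0$, and let $u$ be Lipschitz with compact support and $u\geq1$ on $\Ball_{\rho+1}$. Let $v(\theta)$ be the average of $u$ over $\theta+\Ball_1$, and put $\nu=v^2\pi$. This is a finite measure with compact support, and $\nu\geq\pi$ on $\Ball_\rho$. We claim that
\begin{equation}
\mathcal{R}:=\int\E_\theta|\delta_\nu-\delta_\pi|^2\,\nu(d\theta)\leq C\int|\nabla u|^2f_\pi\,dx,\label{eq:Upper}
\end{equation}
with $C$ independent of $u$.

Write $\langle\cdot\rangle$ for expectation over two independent draws $\theta,\vartheta$ from the posterior $\pi_{A,\mle}$, and put $T=|\theta-\vartheta|$. Then
\[
\delta_\nu-\delta_\pi=\frac{\langle(\theta-\vartheta)(v(\theta)^2-v(\vartheta)^2)\rangle}{2\langle v(\theta)^2\rangle}.
\]
As $\langle(v(\theta)+v(\vartheta))^2\rangle\leq4\langle v(\theta)^2\rangle$, the Cauchy--Schwarz inequality yields
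\[
\langle v(\theta)^2\rangle\,|\delta_\nu-\delta_\pi|^2\leq\big\langle T^2(v(\theta)-v(\vartheta))^2\big\rangle .
\]
Integrate this against the $\sigma$-finite measure $\int\Prob_\theta\,\pi(d\theta)$ on the data. By Bayes' formula,
\[
\mathcal{R}\leq\int\E_\theta\Big[\int T^2(v(\theta)-v(\vartheta))^2\,\pi_{A,\mle}(d\vartheta)\Big]\pi(d\theta).
\]
By Jensen's inequality, $|\nabla v(y)|^2\leq C\int_{y+\Ball_1}|\nabla u|^2\,dx$, so that
\[
(v(\theta)-v(\vartheta))^2\leq CT^2\int 1_{\{|x-\theta|\leq T+1\}}|\nabla u(x)|^2\,dx .
\]
Now fix $\theta$, draw the data from $\Prob_\theta$, and draw $\vartheta$ from the posterior. By (\ref{eq:Density}) and (\ref{eq:Regular}), $T\leq|\theta-\mle|+|\mle-\vartheta|$ has a Gaussian tail, uniformly in $\theta$. The expectation of $T^41_{\{|x-\theta|\leq T+1\}}$ is thus at most $Ce^{-\gamma|x-\theta|^2}$. Therefore $\mathcal{R}\leq C\int|\nabla u(x)|^2F_\pi(2\gamma I,x)\,dx$, and (\ref{eq:Regular}) gives (\ref{eq:Upper}).

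Suppose that $R(\theta,\eta)\leq R(\theta,\delta_\pi)$ for all $\theta$. The midpoint $\bar\eta=(\eta+\delta_\pi)/2$ satisfies $R(\theta,\delta_\pi)-R(\theta,\bar\eta)\geq\frac14\E_\theta|\eta-\delta_\pi|^2$. By (\ref{eq:Pythagoras}),
\[
\frac14\int_{\Ball_\rho}\E_\theta|\eta-\delta_\pi|^2\,\pi(d\theta)\leq\int\big(R(\theta,\delta_\pi)-R(\theta,\bar\eta)\big)\,\nu(d\theta)\leq\mathcal{R}.
\]
By (\ref{eq:Upper}) and recurrence, $\mathcal{R}$ can be made arbitrarily small. So $\eta=\delta_\pi$ almost surely, and $\delta_\pi$ is admissible.
\end{proof}

\section{Bias reduction}

We return to the group sequential trial of the introduction. Replacing $X_i$ by $\sqrt{n_1}(X_i-c_1)/\sigma$, we may assume that $c_1=0$ and that
\[
Y_k:=\Xb_{n_k}\sim N(\theta,1/t_k),\qquad t_k=n_k/n_1 .
\]
This is an adaptive design with $d=1$, $a=1$, $b=t_L$ and $\mle=\Xb_N$, in which $A=t_k$ on $\{N=n_k\}$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function.

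We start with the sample mean. Lebesgue measure on the line is regular and recurrent, so $\Xb_N$ is admissible by Theorem \ref{thm:Class}. From $\Xb_N=Y_1+\sum_{k<L}(Y_{k+1}-Y_k)1_{\{N>n_k\}}$ we get
\begin{equation}
\beta(\theta)=\sum_{k<L}\Big(1-\frac{t_k}{t_{k+1}}\Big)\E_\theta\big[(\theta-Y_k)1_{\{N>n_k\}}\big].\label{eq:Beta}
\end{equation}
Thus $\beta$ is bounded and real analytic, and (\ref{eq:Boundary}) shows that $\beta(\theta)>0$ for $\theta\geq\max_kc_k$. The observations after the first look are independent of $Y_1$, and $\{N>n_1\}\subset\{Y_1<0\}$. Hence, for $\theta\geq1$,
\begin{equation}
\E_\theta\Big[\Big(\theta+\sum_{k}|Y_k|\Big)1_{\{N>n_1\}}\Big]\leq C\theta e^{-\theta^2/2},\qquad|\beta(\theta)|\leq C\theta e^{-\theta^2/2}.\label{eq:Tail}
\end{equation}

Next, let $\delta$ be any admissible estimator. By Proposition \ref{pro:Complete}, there is a measure $\pi$ such that $\delta=m_k(Y_k)$ almost surely on $\{N=n_k\}$, where $m_k=m_\pi(t_k,\cdot)$ is nondecreasing. The trial stops whenever $Y_1>0$, so $D_\pi(1)\supset(0,\infty)$. For $k\geq2$, completing the square gives
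\[
\Lambda_\pi(t_k,x)\leq\frac{(t_kx-1)^2}{2(t_k-1)}+\Lambda_\pi(1,1).
\]
A convex function on $\R$ with at most quadratic growth has a derivative with at most linear growth. So
\begin{equation}
|m_k(x)|\leq C(1+|x|)\qquad(x\in\R,\ k\geq2).\label{eq:Linear}
\end{equation}

The analytic ingredient of Theorem \ref{thm:Bias} is the following.

\begin{lem}\label{lem:Hardy}
Let $g:(0,\infty)\to\R$ be measurable, integrable on $(0,1)$, and such that $|g(x)|\leq Cx$ for $x\geq1$. If
\[
\int_0^\infty g(x)\phi(x-\theta)\,dx=O\big(\theta e^{-\theta^2/2}\big)\qquad(\theta\to+\infty),
\]
then $g=0$ almost everywhere.
\end{lem}

\begin{proof}
The function $G(z)=\int_0^\infty g(x)e^{zx}\phi(x)\,dx$ is entire. Write $z=\xi+i\eta$. Then $G$ is bounded for $\xi\leq0$, and $|G(z)|\leq C(1+\xi)e^{\xi^2/2}$ for $\xi\geq0$. By hypothesis, $|G(\xi)|\leq C(1+\xi)$ for $\xi\geq0$. For $\varepsilon>0$, consider on the closed first quadrant
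\[
G_\varepsilon(z)=\frac{G(z)}{1+z}\,e^{i\varepsilon z^2},\qquad|G_\varepsilon(z)|\leq Ce^{\xi^2/2-2\varepsilon\xi\eta}.
\]
We have $|G_\varepsilon|\leq C$ on the positive real axis and on the region $\eta\geq\xi/(4\varepsilon)$, with $C$ independent of $\varepsilon$. The remaining sector has an opening smaller than a right angle, and $|G_\varepsilon(z)|\leq Ce^{|z|^2/2}$ on it. By the Phragm\'en--Lindel\"of theorem, $|G_\varepsilon|\leq C$ there as well.

Letting $\varepsilon\to0$ and using $G(\bar z)=\overline{G(z)}$, we obtain $|G(z)|\leq C(1+|z|)$ on the whole plane. So $G$ is affine. Since $G(\xi)\to0$ as $\xi\to-\infty$, it vanishes identically. On the imaginary axis $G$ is the Fourier transform of $g\phi1_{(0,\infty)}$, and the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Bias}]
We have seen that $\Xb_N$ is admissible. Let $\delta=\delta_\pi$ be admissible. We must show that each of (i)--(iii) forces $\delta=\Xb_N$ almost surely. In case (iii), Proposition \ref{pro:Complete} shows that $\pi$ is a multiple of Lebesgue measure, and we are done.

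Suppose that (i) or (ii) holds for all $\theta\geq\theta_1$, where $\theta_1\geq1$. It is understood that the expectations exist, so $\E_{\theta_1}[|\delta|1_{\{N=n_1\}}]<\infty$. We first show that
\begin{equation}
\E_\theta\big[(\delta-Y_1)1_{\{N=n_1\}}\big]=O\big(\theta e^{-\theta^2/2}\big)\qquad(\theta\to\infty).\label{eq:FirstLook}
\end{equation}
In case (i), $\E_\theta[\delta-Y_1]$ is the bias of $\delta$, which has this order by (\ref{eq:Tail}). So has $\E_\theta[|\delta-Y_1|1_{\{N>n_1\}}]$, by (\ref{eq:Tail}) and (\ref{eq:Linear}). In case (ii), the left side of (\ref{eq:FirstLook}) is at most $C+1$ times
\[
\big|\E_\theta[(Y_1-\theta)1_{\{N=n_1\}}]\big|=\big|\E_\theta[(Y_1-\theta)1_{\{N>n_1\}}]\big|
\]
in absolute value, and (\ref{eq:Tail}) applies again.

On the event $\{N=n_1,\,Y_1<0\}$ we have, for $\theta\geq\theta_1$,
\[
\frac{d\Prob_\theta}{d\Prob_{\theta_1}}=e^{(\theta-\theta_1)Y_1-(\theta^2-\theta_1^2)/2}\leq Ce^{-\theta^2/2}.
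\]
This event therefore contributes $O(e^{-\theta^2/2})$ to (\ref{eq:FirstLook}). With $g(x)=m_1(x)-x$, we are left with
\begin{equation}
\int_0^\infty g(x)\phi(x-\theta)\,dx=O\big(\theta e^{-\theta^2/2}\big).\label{eq:Decay}
\end{equation}

It remains to check the other conditions of Lemma \ref{lem:Hardy}. The function $g$ is integrable on $(0,1)$ because $\E_{\theta_1}[|\delta|1_{\{N=n_1\}}]<\infty$. Together with (\ref{eq:Decay}) and the monotonicity of $m_1$, this gives for large $\theta$
\[
0\leq\tfrac12\big(m_1(\theta)-m_1(1)\big)\leq\int_1^\infty\big(m_1(x)-m_1(1)\big)\phi(x-\theta)\,dx\leq C\theta .
\]
So $|g(x)|\leq Cx$ for $x\geq1$, and the lemma shows that $g=0$ almost everywhere on $(0,\infty)$. Hence $\delta=\Xb_N$ almost surely on $\{Y_1>0\}$, and we are in case (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:Standard}]
We repeatedly use that, given $N=n_L$, the variable $Y_L$ has a density which is positive on all of $\R$. This holds because the last group of observations is independent of the event $\{N=n_L\}$.

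{\em Unbiased estimators, including {\rm (b)}.} They satisfy (i) of Theorem \ref{thm:Bias}. They differ from $\Xb_N$, since $\beta(\theta)>0$ for large $\theta$.

{\em The bias-adjusted MLE {\rm (c)}.} Let $\delta$ satisfy $\delta+\beta(\delta)=\Xb_N$, and suppose that it is admissible. By continuity, $m_L(x)+\beta(m_L(x))=x$ for all $x\in\R$. As $\beta$ is bounded, Lemma \ref{lem:Regular} shows that $\pi$ is regular. So $m_1$ is analytic on $\R$. It satisfies the same equation on $(0,\infty)$, and hence on $\R$. Both $m_1$ and $m_L$ are continuous and at bounded distance from the identity, so they are surjective right inverses of $\theta\mapsto\theta+\beta(\theta)$. They therefore coincide. Write $m_1(x)=m_L(x)=x+g(x)$. The function $g=-\beta\circ m_L$ is bounded, and by (\ref{eq:Beta}) and (\ref{eq:Tail}) there is $x_0$ such that
\[
-e^{-x^2/4}\leq g(x)<0\qquad(x\geq x_0).
\]

Let $p_k$ be the density of $\pi*N(0,1/t_k)$, which is a multiple of $F_\pi(t_k,\cdot)$. By (\ref{eq:Regular}), $p_1$ and $p_L$ are comparable and at most $Ce^{C|x|}$. By (\ref{eq:Gradient}), $p_k'=t_kg\,p_k$ for $k\in\{1,L\}$. For these $k$ and large $\lambda$, the integrals $I_k(\lambda)=\int e^{\lambda x}p_k'(x)\,dx$ thus converge absolutely. Since $p_1=p_L*N(0,s)$ with $s=1-1/t_L>0$, we have
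\begin{equation}
I_1(\lambda)=e^{s\lambda^2/2}I_L(\lambda).\label{eq:Ratio}
\end{equation}
On the other hand, the range $x\leq x_0$ contributes $O(e^{\lambda x_0})$ to $I_k(\lambda)$, while the range $x>x_0$ contributes at most $-\gamma e^{\lambda(x_0+1)}$. Hence, as $\lambda\to\infty$,
\[
I_k(\lambda)\sim t_k\int_{x_0}^\infty e^{\lambda x}g(x)p_k(x)\,dx\qquad(k\in\{1,L\}).
\]
The ratio $I_1/I_L$ stays bounded because $p_1\leq Cp_L$. This contradicts (\ref{eq:Ratio}).

{\em The stagewise estimator {\rm (d)}.} If the trial stops at the first look with $Y_1=x>0$, the estimator solves $\Prob_\theta[Y_1\geq x]=1/2$, so it equals $x$. If $N=n_L$, the probability of exceeding the observed outcome is at least $\Phi(\theta)$. The estimator is then at most $0$, whereas $\Xb_N>0$ with positive probability. Case (iii) of Theorem \ref{thm:Bias} applies.

{\em The conditional estimators {\rm (e)}.} Let $\delta$ be either of them, and suppose that it is admissible. The law of $Y_1$ given $N=n_1$ has monotone likelihood ratio, so it increases stochastically with $\theta$. As $\theta\to\infty$, the conditional law of $Y_1-\theta$ tends to $N(0,1)$ and its mean tends to $0$. For large $x$, the conditional mean and all conditional medians of $Y_1$ are thus below $x$ when $\theta\leq x-1$, and above $x$ when $\theta\geq x+1$. So $|m_1(x)-x|\leq1$ for all large $x$. Lemma \ref{lem:Transfer}, with $B=1$, $B^*=t_L$ and $r=2$, shows that
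\begin{equation}
m_L(y)-y\text{ remains bounded as }y\to\infty.\label{eq:Bounded}
\end{equation}

Put $q=t_{L-1}/t_L\in(0,1)$, and let $Y^*$ be the mean of the last group. On $\{N=n_L\}$ we have $Y_L\leq qc_{L-1}+(1-q)Y^*$ by (\ref{eq:Boundary}), and $Y^*$ is independent of this event. The conditional mean and median of $Y_L$ are therefore at most $qc_{L-1}+(1-q)\theta$. Consequently $m_L(y)\geq(y-qc_{L-1})/(1-q)$ for all $y$, which contradicts (\ref{eq:Bounded}).
\end{proof}

\begin{rem}
In Theorem \ref{thm:Bias}(i), the half-line of values of $\theta$ cannot be replaced by a bounded interval. Take the design of \cite{BIM18b}, in which $n_2=2n_1$, $L=2$, and the trial stops at the first look exactly when $Y_1\geq0$. There (\ref{eq:Beta}) gives $\beta=\phi/2$. For $0<\varepsilon\leq1/2$, the measure $\pi(d\theta)=(1-\varepsilon\Phi(\theta))\,d\theta$ is regular and recurrent, so $\delta_\pi$ is admissible. By (\ref{eq:Gradient}), $-C\varepsilon\leq\delta_\pi-\Xb_N<0$. On any given bounded interval, the bias of $\delta_\pi$ thus lies strictly between $0$ and $\beta$ once $\varepsilon$ is small. An admissible estimator can therefore reduce the bias on a prescribed range. By Theorem \ref{thm:Bias}, the price is that the ratio of its absolute bias to that of the sample mean is unbounded.
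\end{rem}

\end{document}
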